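# The price of adaptivity for Kelner and Levin's resparsification algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory the resparsification algorithm of Kelner and Levin needs when the stream may depend on the current sparsifier. The answer is $\Theta(n\log^2 n/\varepsilon^2)$ edges. The budget of Calandriello, Lazaric and Valko suffices without any change. With the budget $O(n\log n/\varepsilon^2)$, which is enough for fixed streams, an adversary forces distortion $\exp(\Omega(\varepsilon\sqrt{\log n}))$ on a simple unweighted graph. On adaptive streams of $m$ arbitrary rows, we show that no unbiased sampling algorithm improves on Kelner and Levin's by more than a factor $O(\log^2(\varepsilon^{-1}\log m))$, provided the dimension is at least $\mathrm{poly}(\varepsilon^{-1}\log m)$.

## 1 Introduction

Kelner and Levin [10] maintain a spectral sparsifier of a growing graph by storing new edges and resampling everything whenever memory fills up. Their sampling probabilities depend on earlier coin tosses, which makes the analysis delicate [6]. Calandriello, Lazaric and Valko [5] treated this dependence with a martingale and proved that $O(n\log^2 n/\varepsilon^2)$ edges suffice. Kyng, Pachocki, Peng and Sachdeva [12] obtained $O(n\log n/\varepsilon^2)$, which is the cost of sampling only once [15]. The second logarithm has therefore looked like an artifact of the proof.

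Both analyses measure the error against the final graph, which must be fixed in advance. They do not apply when the sparsifier is consulted during the stream and influences later edges. Guarantees for such *adaptive* streams are known for merge-and-reduce and for online samplers, which never drop an edge [4, 9, 11]. Closest to this paper, Goranci, Kyng, Probst Gutenberg, Zhao and Zöcklein [8] proved that the online sampler of [6] tolerates adaptivity at no extra cost. On $m$ rows with online condition number $\kappa$, it stores $O(n\log m\log\kappa/\varepsilon^2)$ rows. Their method also gives a fully dynamic sparsifier, which resamples from the whole stored graph [13]. For Kelner and Levin's algorithm, we know of no earlier guarantee or attack.

We show that adaptivity costs this algorithm exactly one logarithm. The budget of [5] is sufficient for arbitrary weights (Theorem 1). This bound does not involve $\kappa$, and it improves on the $O(n\log^3 m/\varepsilon^2)$ rows of deterministic merge-and-reduce with the sparsifiers of [2]. The same budget is necessary, even on unweighted graphs (Theorem 2). Finally, on general rows, nearly the same lower bound holds for *every* algorithm whose weights form a martingale (Theorem 3). Thus errors do accumulate across resparsifications on adaptive streams, and correlating the coins does not prevent it.

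Theorem 3 has two limitations. It is tight only up to a factor $\log^2(\varepsilon^{-1}\log m)$. It also uses rows whose norms grow geometrically. When $\kappa$ is moderate, one can save memory by feeding an online sampler into merge-and-reduce [7, 11].

## 2 Background

### 2.1 Notation

Logarithms are natural. We write $\preceq$ for the Löwner order, $\mathbf L^+$ for the pseudoinverse, and $\mathbf L^{-1/2}=(\mathbf L^+)^{1/2}$.

A stream is a sequence of *rows* $\mathbf v_1,\mathbf v_2,\ldots\in\mathbb R^n$. At any moment, $\mathbf L=\sum_e\mathbf v_e\mathbf v_e^{\mathsf T}$ is the sum over the rows read so far. An edge $\{u,v\}$ of weight $a$ is the row $\sqrt a(\chi_u-\chi_v)$, so for a graph $\mathbf L$ is the Laplacian. The effective resistance between $u$ and $v$ is the supremum of $(y_u-y_v)^2$ over $\mathbf y^{\mathsf T}\mathbf L\mathbf y\le1$. It is also the least energy of a unit flow from $u$ to $v$.

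We use Ville's inequality: a nonnegative supermartingale started at $z$ ever reaches $x$ with probability at most $z/x$.

### 2.2 Spectral Sparsification in the Adaptive Streaming Setting

**Definition 1.** A matrix $\mathbf H$ is a *$1\pm\varepsilon$ sparsifier* of $\mathbf L$ if $(1-\varepsilon)\mathbf L\preceq\mathbf H\preceq(1+\varepsilon)\mathbf L$. Its *distortion* is the least $D\in[1,\infty]$ such that $\mathbf L/D\preceq\mathbf H\preceq D\mathbf L$.

Adding the same rows to $\mathbf H$ and $\mathbf L$ preserves both pairs of inequalities.

**Definition 2.** An *adaptive adversary* chooses each row as a function of the run so far. It does not see future coins.

In Theorem 1 the adversary sees the entire state of the algorithm. The attacks use only the stored rows and their weights.

The algorithm stores *copies* of rows. A copy $i$ of row $\mathbf v$ with weight $w_i$ contributes $\mathbf A_i=w_i\mathbf v\mathbf v^{\mathsf T}$. The stored matrix is $\mathbf H=\sum_i\mathbf A_i$, and the leverage score of copy $i$ is $\tau_i=\operatorname{Tr}(\mathbf H^+\mathbf A_i)$. These scores sum to at most $n$. For a unit edge, $\tau_i$ is $w_i$ times its effective resistance in the stored graph.

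> **Algorithm 1** (resparsification with oversampling $c$, accuracy $\beta\ge1$ and $k$ copies).
>
> Repeat:
> 1. Read a block of rows, storing each as $k$ copies of weight $1/k$.
> 2. Compute estimates $\tau_i\le\widetilde\tau_i\le\beta\tau_i$ for all stored copies, and set $p_i=\min\{1,c\widetilde\tau_i\}$.
> 3. Using fresh independent coins, keep copy $i$ with probability $p_i$ and divide its weight by $p_i$. Otherwise discard it.

We ignore zero rows. If the estimates are randomized, they use fresh bits, and their failure probability is added to the bounds below.

The algorithm analyzed in [5] has blocks of $N$ edges and a solver of accuracy $\alpha$ on the stored graph. It is the case $k=N$, $\beta=\alpha^2$, $c=N/(\alpha^2(n-1))$, and its budget satisfies
$$N\ge40\alpha^2n\log^2(3m/\delta)/\varepsilon^2.\tag{1}$$
The algorithm of [12], implemented with constant-factor estimates, is the case $k=1$, $c=200\log n/\varepsilon^2$. It ends a block when more than $20cn$ rows are stored.

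**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $0<\delta<1$. Suppose an adaptive adversary inserts at most $m$ rows in at most $T$ blocks, and*
$$c\ge\frac{16}{\varepsilon^2}\,\log\frac{4nT}{\delta}\,\log\frac{4ekm}{\delta}.\tag{2}$$
*With probability at least $1-\delta$, the matrix $\mathbf H$ is a $1\pm\varepsilon$ sparsifier of $\mathbf L$ at all times, and every resparsification leaves at most $3\beta cn$ copies. For $m\ge N$, the algorithm of [5] with budget (1) satisfies (2).*

**Theorem 2.** *For every $\beta\ge1$ there is $a>0$ such that the following holds for all large $n$. Suppose $1\le c\le n^{1/10}$ and every block has between $2n$ and $n^{3/2}$ edges. Then an adaptive adversary can stream a simple unweighted graph on $n$ vertices so that, with probability at least $1-1/n$, the distortion of Algorithm 1 reaches $n^{a/\sqrt c}$.*

In this range of $c$, the condition on blocks holds for the algorithm of [5]. For that of [12], a Chernoff bound shows that it fails with probability $e^{-\Omega(n)}$ per block. Hence the algorithm of [12] can be driven to distortion $\exp(\Omega(\varepsilon\sqrt{\log n}))$, which for fixed $\varepsilon$ exceeds every power of $\log n$.

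A $1\pm\varepsilon$ sparsifier has distortion at most $e^{2\varepsilon}$. So for constant $\beta$, streams of length polynomial in $n$, and $\varepsilon\ge n^{-1/25}$, the two theorems show that the right oversampling is $c=\Theta(\log^2n/\varepsilon^2)$.

The last result concerns a much larger class of algorithms.

**Definition 3.** An *unbiased sampler with memory $S$* publishes weights $w_t(1),\ldots,w_t(t)\ge0$ after row $t$, at most $S$ of them nonzero. Its output is $\mathbf H=\sum_ew_t(e)\mathbf v_e\mathbf v_e^{\mathsf T}$. With the convention $w_{t-1}(t)=1$, we require
$$\mathbb E\big[w_t(e)\mid\mathbf v_1,\ldots,\mathbf v_t,\,w_1,\ldots,w_{t-1}\big]\le w_{t-1}(e)\qquad\text{for all }e\le t.$$

Unbiasedness would be equality, but we need only the inequality. The sampler may correlate its coins and use unlimited time and side information, including $\mathbf L$ itself. It may also discard everything if it runs out of memory. The class contains Algorithm 1, online sampling, and merge-and-reduce with any unbiased reduction step.

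**Theorem 3.** *Let $0<\varepsilon\le1/8$ and $m\ge(4n/\varepsilon)^2$. Suppose that, against every adaptive adversary inserting at most $m$ rows of $\mathbb R^n$, an unbiased sampler with memory $S$ maintains a $1\pm\varepsilon$ sparsifier at all times with probability at least $1/2$. Then*
$$S=\Omega\left(\min\left\{\frac{n\log^2m}{\varepsilon^2\log^2(\varepsilon^{-1}\log m)},\ \frac{n^{3/2}}{\sqrt{\log m}}\right\}\right).$$

For fixed $\varepsilon$ and $m=n^3$, this is $\Omega(n\log^2n/(\log\log n)^2)$. By comparison, Algorithm 1 needs $O(n\log^2n)$ rows on adaptive streams and $O(n\log n)$ on fixed ones [12].

## 3 Proof of Theorem 1

The proofs in [5, 12] bound the quadratic variation by a sum of independent matrices indexed by the edges of a fixed graph. No such graph exists here. We instead charge the variance of each coin to the copy that survives it, so that the total charge is bounded by a multiple of $\mathbf H$. We take the freezing argument from [5] and the potential with a changing normalization from [8].

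**Step 1 (filtration and ages).** We reveal the run one event at a time. Reading a block and computing its probabilities is one event. Each coin of the following resparsification is a separate event.

Every copy has an *age* $h_i$. It starts at $0$ and increases by $1-p_i$ whenever the coin of that copy is tossed. Set
$$\lambda=\log\frac{4nT}\delta,\qquad h=\log\frac{4ekm}\delta,\qquad\theta=\frac{2\lambda}\varepsilon,\qquad\gamma=\frac{2\theta}c.$$
Condition (2) says exactly that $\gamma h\le\varepsilon/4$.

**Step 2 (freezing process).** We freeze the process at the end of the first resparsification after which $\mathbf H$ is not a $1\pm\varepsilon$ sparsifier, or some stored copy has age above $h-1$. Every resparsification that is carried out therefore starts with $\mathbf H\preceq\frac32\mathbf L$, and no stored copy ever has age above $h$.

**Step 3 (the compensated error).** For $\sigma\in\{+1,-1\}$, define
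$$\mathbf Y_\sigma=\sigma(\mathbf H-\mathbf L)-\gamma\sum_{i\text{ stored}}h_i\mathbf A_i,\qquad\Phi_\sigma=\operatorname{Tr}\exp\big(\theta\,\mathbf L^{-1/2}\mathbf Y_\sigma\mathbf L^{-1/2}\big).$$
We prove the following two lemmas in Sections 4 and 5.

**Lemma 1.** *For each $\sigma$, the frozen process ever has $\Phi_\sigma\ge e^\lambda$ with probability at most $\delta/4$.*

**Lemma 2.** *With probability at least $1-\delta/2$, no stored copy ever has age above $h-1$, and every resparsification leaves at most $3\beta cn$ copies.*

**Step 4 (putting everything together).** With probability at least $1-\delta$, the conclusion of Lemma 2 holds and both potentials stay below $e^\lambda$. The range of $\mathbf Y_\sigma$ lies in that of $\mathbf L$, so $\Phi_\sigma<e^\lambda$ gives $\mathbf Y_\sigma\preceq\frac\varepsilon2\mathbf L$. Since $\gamma\sum_ih_i\mathbf A_i\preceq\frac\varepsilon4\mathbf H$, we obtain
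$$(1-\tfrac\varepsilon4)\mathbf H\preceq(1+\tfrac\varepsilon2)\mathbf L,\qquad(1+\tfrac\varepsilon4)\mathbf H\succeq(1-\tfrac\varepsilon2)\mathbf L.$$
These inequalities make $\mathbf H$ a $1\pm\varepsilon$ sparsifier. Hence the process is never frozen, and it coincides with the algorithm.

For the algorithm of [5], put $\ell=\log(3m/\delta)$. We have $T=\lceil m/N\rceil\le m/(20n)$, so $\lambda\le\ell$. We also have $k=N\le m$, so $h\le\log(4em^2/\delta)\le\frac52\ell$. By (1), $c\ge40\ell^2/\varepsilon^2\ge16\lambda h/\varepsilon^2$. ∎

## 4 Proof of Lemma 1 (bounding $\Phi_\sigma$)

Fix $\sigma$, and write $\widehat{\mathbf M}=\mathbf L^{-1/2}\mathbf M\mathbf L^{-1/2}$ for any matrix $\mathbf M$.

**Step 1 (reading a block).** We use the following fact.

**Proposition 1** ([8, Lemma 4.3]). *If $\mathbf P\in\mathbb R^{n\times n}$ is symmetric and $\mathbf K\mathbf K^{\mathsf T}\preceq\mathbf I$, then $\operatorname{Tr}\exp(\mathbf K\mathbf P\mathbf K^{\mathsf T})\le\operatorname{Tr}\exp(\mathbf P)+n$.*

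Reading a block adds the same matrix to $\mathbf H$ and $\mathbf L$, and the new copies have age $0$. So $\mathbf Y_\sigma$ is unchanged, while $\mathbf L$ grows to some $\mathbf L'\succeq\mathbf L$. The normalized error becomes $\mathbf K\widehat{\mathbf Y}_\sigma\mathbf K^{\mathsf T}$ with $\mathbf K=\mathbf L'^{-1/2}\mathbf L^{1/2}$. Since $\mathbf K\mathbf K^{\mathsf T}\preceq\mathbf I$, the potential grows by at most $n$, however the block was chosen.

**Step 2 (tossing a coin).** Consider a copy with matrix $\mathbf A$, age $h_i$ and probability $p$. If $p=1$, nothing changes, so assume $p<1$. Let $\xi$ be $1/p$ if the copy survives and $0$ otherwise. The contribution of the copy to $\mathbf Y_\sigma$ changes from $(\sigma-\gamma h_i)\mathbf A$ to $b\xi\mathbf A$, where
$$b=\sigma-\gamma(h_i+1-p),\qquad|b|\le1+\gamma h\le\tfrac98.$$
The increment of $\mathbf Y_\sigma$ is therefore
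$$\mathbf X=\big(b(\xi-1)-\gamma(1-p)\big)\mathbf A.$$

Let $\mathbf H_0$ be the stored matrix at the start of this resparsification, and let $\tau$ be the leverage score of the copy in it. Then $\mathbf A\preceq\tau\mathbf H_0$, $p\ge c\tau$ and $\mathbf H_0\preceq\frac32\mathbf L$. Thus $\widehat{\mathbf A}=r\,\mathbf u\mathbf u^{\mathsf T}$ for a unit vector $\mathbf u$ and some $0\le r\le3p/(2c)$.

Conditionally on the past, the variable $Z=\theta b(\xi-1)r$ has mean zero. It satisfies $|Z|\le2\theta/c=\gamma\le1$ and
$$\mathbb EZ^2=\theta^2b^2r^2\,\frac{1-p}p\le\frac{81}{64}\cdot\frac3{2c}\,\theta^2r(1-p)\le\theta\gamma r(1-p).$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{Z-\theta\gamma r(1-p)}\le1$. This says that $\mathbb E\exp(\theta\widehat{\mathbf X})\preceq\mathbf I$. The Golden–Thompson inequality $\operatorname{Tr}e^{\mathbf P+\mathbf Q}\le\operatorname{Tr}(e^{\mathbf P}e^{\mathbf Q})$ now gives
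$$\mathbb E\operatorname{Tr}\exp\big(\theta\widehat{\mathbf Y}_\sigma+\theta\widehat{\mathbf X}\big)\le\operatorname{Tr}\Big(\exp(\theta\widehat{\mathbf Y}_\sigma)\,\mathbb E\exp(\theta\widehat{\mathbf X})\Big)\le\Phi_\sigma.$$

**Step 3 (maximal inequality).** Let $s$ be the number of blocks read. By Steps 1 and 2, $\Phi_\sigma+n(T-s)$ is a nonnegative supermartingale. Just after the first block is read, it equals $nT$. By Ville's inequality, it reaches $e^\lambda$ with probability at most $nTe^{-\lambda}=\delta/4$. ∎

## 5 Proof of Lemma 2 (ages and space complexity)

Number the copies in order of creation. Since $pe^{1-p}\le1$, the process $\mathbb I\{i\text{ is stored}\}\,e^{h_i}$ is a supermartingale from the creation of copy $i$ onward, and it starts at $1$. By Ville's inequality, copy $i$ is ever stored with age above $h-1$ with probability at most $e^{1-h}=\delta/(4km)$. There are at most $km$ copies, so the total probability is at most $\delta/4$.

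Given the probabilities of a resparsification, the number of survivors is a sum of independent Bernoulli variables with mean at most $c\sum_i\widetilde\tau_i\le\beta cn$. By the Chernoff bound, it exceeds $3\beta cn$ with probability at most $e^{-\beta cn}\le\delta/(4T)$. A union bound over the blocks finishes the proof. ∎

## 6 Proof of Theorem 2 (an attack on unweighted graphs)

The adversary keeps many groups of vertices, each joined to a hub by a few edges. Merging groups lowers the resistances of these edges and makes the algorithm resample them. This changes the stored cut around each group by a relative amount of order $1/\sqrt c$. The adversary retains the groups whose cut went up and merges again. The gains of all $\Omega(\log n)$ rounds then have the same sign. A different attack, on uniform and reservoir sampling, appears in [3].

**Step 1 (the graph).** Set
$$q=\lfloor n^{2/5}\rfloor,\quad n_0=\lfloor n^{1/10}\rfloor,\quad t_0=\lceil c\rceil,\quad K=\lceil16\beta\rceil,\quad\eta=\frac1{6\sqrt{\beta c}},\quad D=n^{1/25}.$$
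The stream begins with $n_0+1$ disjoint cliques on $q$ vertices each. One clique is the *hub*, and the others are the initial *active groups*. Each group is joined to the hub by $t_0$ distinct edges, called its *spokes*. The remaining vertices form the *reserve*. They are joined into a path, which is attached to the hub by one edge.

The attack has $J=\lfloor\log n/(25\log(32K))\rfloor$ rounds, one per block. In each round the adversary does the following.

1. It splits the active groups into $K$-tuples and deactivates any left over.
2. It merges each tuple into one group by inserting $K-1$ perfect matchings between cliques.
3. It inserts new edges inside the reserve until the algorithm resparsifies.
4. It selects the groups that remain active, as described in Step 4.

The initial graph and the first matchings have at most $2n$ edges in total, so they fit in the first block. Later matchings fit in their blocks as well. The reserve has room for all the padding, which is at most $Jn^{3/2}$ edges. At all times, the only edges leaving a group are its spokes.

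If the distortion exceeds $D$ after some round, the adversary stops. We will choose $a\le1/25$, so it has then succeeded. We may therefore assume that the distortion is at most $D$ whenever a resparsification starts.

**Step 2 (resistance of a spoke).** Consider a group at the start of a resparsification, and let $X$ be the total stored weight of its spokes. We claim that each of its spokes $\{u,v\}$ has resistance $R$ in the stored graph with
$$1/X\le R\le4/X.\tag{3}$$
The lower bound follows by testing with the indicator vector of the group.

For the upper bound, note that a group is a tree of at most $n_0$ cliques linked by perfect matchings. To route a unit flow between two of its cliques, spread the flow evenly over the first clique, pass it across the matchings, and collect it in the last clique. Each stage has energy at most $1/q$. Within one clique, resistances are at most $2/q$. So all true resistances inside a group, or inside the hub, are at most $(n_0+1)/q$. In the stored graph they are at most $\rho=D(n_0+1)/q$. Also $X\le Dn_0t_0$, and hence $\rho X=O(n^{-1/50})\le1/4$.

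Now let $\mathbf y^{\mathsf T}\mathbf H\mathbf y\le1$. By averaging, some stored spoke $\{u',v'\}$ of the group has $(y_{u'}-y_{v'})^2\le1/X$. Take $u,u'$ in the group and $v,v'$ in the hub. Then
$$|y_u-y_v|\le\sqrt\rho+X^{-1/2}+\sqrt\rho\le2X^{-1/2},$$
which proves (3).

**Step 3 (one resparsification).** We maintain the following invariant after round $j$. There are $n_j$ active groups, each with exactly $K^jt_0$ spokes, and there is a number $x_j\ge(1+\eta)^jK^jt_0$ such that:

- the stored spoke weight of every active group lies in $[x_j,2x_j]$;
- every stored copy of one of these spokes has weight at most $2x_j/c$.

Before the first merge, this holds with $x_0=t_0$.

In round $j+1$, a merged group has $X\in[Kx_j,2Kx_j]$. By (3), each stored copy $i$ of one of its spokes satisfies
$$\frac{cw_i}X\le c\widetilde\tau_i\le\frac{4\beta cw_i}X\le\frac{8\beta}K\le\frac12.\tag{4}$$
In particular $p_i=c\widetilde\tau_i$. We condition on all these probabilities, which makes the outcomes for different groups independent.

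Suppose first that $c<10^4\beta$. By (4), each merged group of the first round loses all its spokes with probability at least $\exp(-2\sum_ip_i)\ge e^{-8\beta c}$. This is bounded below in terms of $\beta$ alone. So with probability at least $1-1/n$, some group is disconnected and the distortion is infinite. From now on, assume $c\ge10^4\beta$.

Let $X'$ be the stored spoke weight of the group after the resparsification. It is a sum of independent terms and has mean $X$. By (4), the new weight $w_i/p_i$ of a survivor lies in $[X/(4\beta c),X/c]$. The variance $\nu^2=\sum_iw_i(w_i/p_i)(1-p_i)$ therefore satisfies
$$\frac{X^2}{8\beta c}\le\nu^2\le\frac{X^2}c.$$

We apply the Berry–Esseen theorem [14]. For independent centered variables $Z_i$ of total variance $\nu^2$, it states that the distribution function of $\sum_iZ_i/\nu$ is within $\sum_i\mathbb E|Z_i|^3/\nu^3$ of the standard normal one. Here $|Z_i|\le X/c$, so this error is at most $X/(c\nu)\le\sqrt{8\beta/c}<0.03$.

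A standard normal exceeds $1/2$ with probability above $0.3$, and $\nu/2\ge\eta X$. Chebyshev's inequality gives $\mathbb P(X'>2X)\le1/c$. Together,
$$\mathbb P\big((1+\eta)X\le X'\le2X\big)\ge0.3-0.03-1/c\ge\tfrac14.$$
Call a group *lucky* if this event occurs.

**Step 4 (selection).** A lucky group has $X'\in[(1+\eta)Kx_j,\,4Kx_j]$. This range is covered by the two intervals $[x,2x]$ with $x=(1+\eta)Kx_j$ and $x=2Kx_j$. Let $x_{j+1}$ be the choice whose interval contains more lucky groups, and keep exactly those groups active. Their spoke copies have weight at most $X/c\le2Kx_j/c\le2x_{j+1}/c$. The invariant is restored.

As long as $n_j\ge n^{1/20}$, there are at least $n_j/(2K)$ merged groups. By the Chernoff bound, at least an eighth of them are lucky, except with probability at most $\exp(-n^{1/20}/(64K))$. In that case $n_{j+1}\ge n_j/(32K)$. Since $n_0(32K)^{-J}\ge n_0n^{-1/25}\ge n^{1/20}$, all $J$ rounds succeed with probability at least $1-1/n$.

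At the end, the cut around any active group is overestimated by a factor of at least $(1+\eta)^J\ge e^{\eta J/2}$. This is at least $n^{a/\sqrt c}$ for a suitable $a=a(\beta)\in(0,1/25]$. ∎

## 7 Proof of Theorem 3 (all unbiased samplers)

A sampler with correlated coins could defeat the previous attack by preserving the weight of each group exactly. The adversary therefore arranges groups of rows as the cells of a $d\times d$ grid. Only $2d$ dimensions are needed to keep all cuts of the grid relevant, and the sampler cannot preserve them all once it has emptied most cells. The next lemma, proved in Section 8, makes this precise.

**Lemma 3.** *Let $d$ be even and $g=1/(8\sqrt d)$. Let $(\omega_{ab})_{a,b\in[d]}$ be nonnegative numbers with sum $W$, at most $d^2/4$ of them nonzero. There are $A,B\subseteq[d]$ such that the set $\{(a,b):\mathbb I_A(a)\ne\mathbb I_B(b)\}$ has exactly $d^2/2$ cells and total weight at most $(1-g)W/2$.*

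As in the online lower bound of [6], we use geometrically growing rows to reuse dimensions.

**Step 1 (parameters).** The sampler must store any $n$ independent rows inserted at the start, so $S\ge n$. Put $d=2\lceil8S/n\rceil$. Then
$$16\le16S/n\le d\le18S/n.$$
If $d^2\log m\ge n/2$, then $S=\Omega(n^{3/2}/\sqrt{\log m})$ and we are done. So assume $d^2\log m<n/2$.

Set $\zeta=\varepsilon/(10m)$ and $\Lambda=1+1/\zeta$. The stream consists of $\lceil1/\varepsilon\rceil$ *epochs* of $M=\lfloor\varepsilon m/2\rfloor$ rows each. It has at most $m$ rows, and $M\ge\varepsilon m/4\ge n\sqrt m$.

**Step 2 (the adversary).** A *counter of level $j$* is a vector $\mathbf s\in\{0,\pm1\}^m$ whose support consists of $|\mathbf s|=(d^2/2)^j$ indices of rows already inserted. Its weight $w(\mathbf s)$ is the sum of the current weights of those rows.

The adversary holds counters with disjoint supports. Each is either *free* or a cell of a *grid*, which is a $d\times d$ array $(\mathbf s_{ab})$ of counters of one level. The *live vectors* are the free counters together with, for each grid, the $2d$ sums $\sum_b\mathbf s_{ab}$ and $\sum_a\mathbf s_{ab}$.

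At the start of each epoch, the adversary forgets all counters. Each time the sampler publishes weights, the adversary applies the following rules until neither applies.

- **(R1)** If $d^2$ free counters have the same level, arrange them into a grid.
- **(R2)** If a grid has at most $d^2/4$ cells of positive weight, apply Lemma 3 to the weights of its cells. Replace the grid by the free counter $\sum_{a,b}(\mathbb I_A(a)-\mathbb I_B(b))\,\mathbf s_{ab}$, whose level is one higher.

This terminates, because (R2) reduces the number of counters and (R1) reduces the number of free ones. Neither rule enlarges the span of the live vectors. Give a counter of level $j$ the *mass* $d^{2j}=2^j|\mathbf s|$. Both rules preserve the total mass, which will equal the number of rows inserted in the current epoch.

We now count the live vectors when no rule applies. Since $d^{2j}\le m$, there are at most $\log m$ levels. Hence there are fewer than $d^2\log m<n/2$ free counters. Each grid contains more than $d^2/4$ rows of positive weight, so there are at most $4S/d^2$ grids. They contribute at most $8S/d\le n/2$ live vectors. In total, fewer than $n$ vectors are live.

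The rows have the form $\mathbf v_t=\Lambda^t\mathbf z_t$ with $\|\mathbf z_t\|=1$. For $\mathbf s$ supported on rows already inserted, define the test vector
$$\mathbf y(\mathbf s)=\sum_es_e\Lambda^{-e}\mathbf z_e\in\mathbb R^n.$$
The adversary chooses $\mathbf z_t$ orthogonal to $\mathbf y(\mathbf s)$ for every live $\mathbf s$, which the count above makes possible. It inserts $\mathbf v_t$ and adds the $t$-th coordinate vector as a free counter of level $0$.

**Step 3 (counters must keep their weight).** Let $\mathbf s\in\{0,\pm1\}^m$ be a nonzero vector in the span of the live vectors, and let $e$ be any row inserted so far. Since row $e$ was chosen, the span has grown only by coordinate vectors of index at least $e$. So the restriction of $\mathbf s$ to indices below $e$ was in the span at that time, and its test vector is orthogonal to $\mathbf v_e$. Therefore
$$\big|\mathbf v_e^{\mathsf T}\mathbf y(\mathbf s)-s_e\big|=\Big|\sum_{f>e}s_f\Lambda^{e-f}\mathbf z_e^{\mathsf T}\mathbf z_f\Big|\le\frac1{\Lambda-1}=\zeta.\tag{5}$$

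Call a time *good* if $\mathbf H\succeq(1-\varepsilon)\mathbf L$ and $\sum_ew_t(e)\le10m$. The process $\sum_ew_t(e)+m-t$ is a nonnegative supermartingale started at $m$. By Ville's inequality and the hypothesis of the theorem,
$$\mathbb P(\text{all times are good})\ge\tfrac12-\tfrac1{10}=\tfrac25.\tag{6}$$

At a good time, we test $\mathbf H\succeq(1-\varepsilon)\mathbf L$ on $\mathbf y(\mathbf s)$. By (5),
$$(1+\zeta)^2w(\mathbf s)+10m\zeta^2\ge(1-\varepsilon)(1-\zeta)^2|\mathbf s|.$$
Since $10m\zeta^2\le\zeta$ and $|\mathbf s|\ge1$, this gives
$$w(\mathbf s)\ge(1-\varepsilon-5\zeta)|\mathbf s|\ge(1-2\varepsilon)|\mathbf s|.\tag{7}$$
Inequality (7) applies to every free counter, and to the sum of all cells of any grid.

**Step 4 (one epoch).** Let $j(\mathbf s)$ be the level of $\mathbf s$. Summing over all counters, free or not, define
$$Z=\sum_{\mathbf s}\Big(\frac2{1-g}\Big)^{j(\mathbf s)}w(\mathbf s).$$
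Rule (R1) leaves $Z$ unchanged, and (R2) does not increase it, by Lemma 3. By Definition 3, inserting a row and updating the weights increases $Z$ by at most $1$ in conditional expectation. So at the end of an epoch, $\mathbb EZ\le M$ conditionally on all earlier epochs.

At that time, after the rules have been applied, there are at most $n/2+4S\le nd/2$ counters, and their total mass is $M$. Let $j_*=\lfloor\log m/(4\log d)\rfloor$. Then $nd^{2j_*}\le n\sqrt m\le M$, so the counters of level below $j_*$ have total mass at most $M/2$. If the time is good, then (7) and $(1-g)^{-j}\ge1+gj$ give
$$Z\ge(1-2\varepsilon)\sum_{\mathbf s}d^{2j(\mathbf s)}\big(1+gj(\mathbf s)\big)\ge(1-2\varepsilon)\Big(1+\frac{gj_*}2\Big)M.$$

**Step 5 (putting everything together).** Suppose $gj_*\ge16\varepsilon$. Since $\varepsilon\le1/8$, the last bound is at least $(1+4\varepsilon)M$. By Markov's inequality, each epoch ends at a good time with conditional probability at most $1/(1+4\varepsilon)$. All epochs do so with probability at most $(1+4\varepsilon)^{-1/\varepsilon}\le1/5$, which contradicts (6).

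Hence $gj_*<16\varepsilon$. Since $d^2\le n\le\sqrt m$, we have $j_*\ge1$, and so $j_*\ge\log m/(8\log d)$. Writing $x=\varepsilon^{-1}\log m$, we conclude that
$$\sqrt d\,\log d>x/1024.$$
Either $d\ge x^2$, or $\log d\le2\log x$. In both cases $d\ge(x/(2048\log x))^2$. The theorem follows from $S\ge nd/18$. ∎

## 8 Proof of Lemma 3 (a light cut in a sparse grid)

We choose one side of the cut at random and the other greedily. This is the classical argument for the Gale–Berlekamp switching game, and a similar one is used in lower bounds for cut sketches [1].

Let $W_a=\sum_b\omega_{ab}$. Call an index $a$ *sparse* if at most $d/2$ of the entries $\omega_{ab}$ are nonzero. At least $d/2$ indices are sparse. If the sparse indices carry total weight at most $W/4$, take $A$ to be $d/2$ of them and $B=\emptyset$. The resulting set has $d^2/2$ cells and weight at most $W/4\le(1-g)W/2$.

Otherwise, pair up $[d]$ by a uniformly random perfect matching. Form $B$ by choosing one element of each pair, independently and uniformly. Put
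$$\Delta_a=\sum_{b\in B}\omega_{ab}-\sum_{b\notin B}\omega_{ab}.$$
Given the matching, $\Delta_a=\sum_i\pm t_i$ with independent signs, where $\mathbf t\in\mathbb R^{d/2}$ lists the differences within pairs. Khintchine's inequality [16] and Cauchy–Schwarz give
$$\mathbb E\Big|\sum_i\pm t_i\Big|\ge\frac{\|\mathbf t\|_2}{\sqrt2}\ge\frac{\|\mathbf t\|_1}{\sqrt d}.$$
If $a$ is sparse, each nonzero entry is paired with a zero entry with probability at least $1/2$. Hence $\mathbb E\|\mathbf t\|_1\ge W_a/2$. Summing over the sparse indices shows that some choice of $B$ has
$$\sum_a|\Delta_a|\ge\frac W{8\sqrt d}=gW.$$

Fix this $B$ and take $A=\{a:\Delta_a\ge0\}$. For each $a$, the selected cells form the lighter of the two halves determined by $B$. There are $d^2/2$ selected cells, and their total weight is $\sum_a(W_a-|\Delta_a|)/2\le(1-g)W/2$. ∎
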